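\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Part}[1]{\bigskip\bigskip\noindent{\Large #1}}

\begin{document}

\title{\bf Fast Componentwise Stable Computations with Cauchy Matrices and Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial and rational interpolation amount to solving Vandermonde and Cauchy linear systems. The known nearly linear time solvers need long numbers or restrict the input, and they bound the error only in norm. We solve both systems, for arbitrary distinct complex knots, with componentwise relative backward error $\xi$ in $O(n\lambda)$ floating-point operations, where $\lambda$ is of order $\log(n/\xi)$. We assume that the input has $O(\lambda)$-bit significands, and we compute with $O(\lambda)$-bit significands and unrestricted exponents. The algorithms are deterministic, rounding errors are included in the analysis, and neither the cost nor the precision depends on the condition number. For $\xi=n^{-O(1)}$ the cost is $O(n\log n)$, whereas Pan's solvers need order $n\log^3n$ operations or more and a regularity assumption. At the same cost we obtain componentwise forward error bounds for multipoint evaluation and its transpose. For Vandermonde systems and their transposes we obtain forward bounds relative to the Newton polygons of the Lagrange polynomials. The main new step is a fast computation of an approximate Newton polygon of a polynomial from its roots.
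\end{abstract}

\section{Introduction}\label{s1}

\subsection{The background and our results}\label{s11}

Multipoint evaluation and interpolation of polynomials and rational functions are equivalent to multiplying a vector by a Vandermonde matrix $V=(s_i^j)$, by a Cauchy matrix $C=(\frac1{s_i-t_j})$, or by their inverses. The classical fast algorithms for these tasks break down at bounded precision.

Pan \cite{P17} obtained nearly linear bounds by numerical methods. Let the matrices have size $m\times n$, let $\xi$ be the error tolerance, and let $\log(1/\xi)=O(\log n)$. Theorem 6.3 of \cite{P17} concerns {\em CV matrices}, whose knots $t_j$ are equally spaced on a circle. It gives $O((m+n)\log^2n)$ operations for a product. It gives $O(n\log^3n)$ operations for a linear system, provided that a hierarchical approximation of the matrix satisfies a regularity condition. Theorem 7.1 of that paper extends this to $V$ and $V^T$. Its bounds are $O((m+n)\rho\log^2n)$ for bounded knots and $O(n\rho^3\log n)$ under a similar regularity condition, where $\rho$ is a rank bound of order $\log n$. The errors are measured in norm and the arithmetic is exact.

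A normwise bound can say very little about a polynomial. For example, an error of $n^{-10}$ times the norm of $(1+z)^{n}$ can erase all but $O(\sqrt{n\log n})$ of its coefficients.

We lower the above operation counts, remove the conditions on the location of the knots and on regularity, and prove componentwise error bounds in floating-point arithmetic. Write
$$\lambda=\lceil\log_2((m+n)/\xi)\rceil$$
and assume that the input numbers have $O(\lambda)$-bit significands and arbitrary exponents. For linear systems assume that $m=n$ and that the knots are distinct. Each of the following tasks then takes $O((m+n)\lambda)$ operations at precision $O(\lambda)$, deterministically. Absolute values and inequalities are entrywise.

\begin{itemize}
\item {\em Backward stable interpolation} (Theorem \ref{thmixed} and Corollary \ref{coback}). We compute $\tilde{\bf p}$ and $\tilde{\bf u}$ such that
$$(V+\delta V)\tilde{\bf p}={\bf v},\quad |\delta V|\le\xi|V|,\qquad
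(C+\delta C)\tilde{\bf u}={\bf v},\quad |\delta C|\le\xi|C|.$$
Moreover, each output is close to the exact solution for the same knots and for a right-hand side ${\bf v}'$ with $|{\bf v}'-{\bf v}|\le\xi|{\bf v}|$. The relative distance is at most $\xi$, in every entry for $C$ and with respect to the Newton polygon for $V$.

\item {\em Forward accurate interpolation and its transpose} (Theorem \ref{thint}). Let $W=V^{-1}$, and let $\widehat W$ arise from $|W|$ when every column is replaced by its least log-concave majorant. We compute $W{\bf x}$ and $W^T{\bf x}$ with errors at most $\xi\widehat W|{\bf x}|$ and $\xi\widehat W^T|{\bf x}|$.

\item {\em Products} (Theorems \ref{thcauchy} and \ref{theval}). For $M=C$, $C^{-1}$, $V$, and $V^T$ we compute $M{\bf x}$ with error at most $\xi|M||{\bf x}|$.
\end{itemize}

For $m=n$ and the tolerance of \cite{P17}, every task costs $O(n\log n)$ operations. In each of the last two items the Euclidean norm of the error is at most $n\xi\|M\|\,\|{\bf x}\|$, where $M$ is the matrix applied. For square nonsingular $M$, an error of $\xi\|M{\bf x}\|$ is obtained by adding the logarithm of the condition number to $\lambda$.

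\subsection{Earlier work and our techniques}\label{s12}

{\em Products.} The Fast Multipole Method (FMM) is due to \cite{GR87}, and its adaptive forms go back to \cite{CGR88} and \cite{CK95}. An entrywise rounding analysis appears in \cite{OMX}. Reif \cite{R99} applied the FMM to complex polynomial evaluation, and Moroz \cite{M21} reached quasi-linear bit complexity for evaluation in the unit disc. Imbach and Moroz \cite{IM23} evaluate a polynomial with floating-point coefficients within $\xi|V||{\bf x}|$ in quasi-linear bit complexity. They cut the plane into rings by means of the Newton polygon. Thus our error bounds for $C{\bf x}$ and $V{\bf x}$ are of a known kind, and for large $\lambda$ the bit complexity of \cite{IM23} is better than ours. Sections \ref{s4} and \ref{s5} adapt these ideas to obtain the operation count that we need. Our main contribution concerns the inverse problems.

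{\em Linear systems.} Dutt, Gu, and Rokhlin \cite{DR95}, \cite{DGR96} combined Lagrange's formula with the FMM for knots on a circle or an interval. We start from the same combination. The solver of \cite{WEB24} handles least squares problems with knots on the unit circle and numerically full rank, typically in $O((m+n)\log^2n\log^2(1/\xi))$ operations. The algorithms of \cite{K98} and \cite{PT14} allow general knots, but their precision grows at least linearly with $n$.

Accuracy that does not depend on the condition number has been obtained by slower methods. For totally positive matrices, the quadratic time algorithms of Bj\"orck--Pereyra type have errors bounded by a small multiple of $|M^{-1}||{\bf v}|$ \cite{H87}, \cite{BKO99}. Our forward bounds extend this type of estimate to complex knots, since Newton's inequalities give $\widehat W=|W|$ for positive knots. For general knots, rank-revealing decompositions give normwise bounds in cubic time \cite{DM12}. We know of no earlier subquadratic solver that is componentwise backward stable for all complex knots at precision $O(\lambda)$.

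{\em Our techniques.} We recover each coefficient of the interpolant from its values on a suitable circle. The role of the radius in such computations was studied by Bornemann \cite{B11}. The right radii are determined by the Newton polygon of $l(z)=\prod_i(z-s_i)$. In contrast to \cite{IM23}, we do not know this polygon, because we do not know the coefficients of $l$.

One can multiply two polynomials with errors governed by the Newton polygons of the factors \cite{vdH08}, \cite{B26}, and we borrow the idea of measuring errors against a polygon from these papers. Their bounds do not suffice for a product tree, since a product can be exponentially smaller than its factors suggest. Instead we bisect the range of radii and estimate the maximum of $\log|l|$ on circles. After smoothing, this function can be sampled at a rate $\lambda$ times below the one needed for interpolation. All $O(\log n)$ levels of the bisection together then cost no more than one application of the FMM.

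Finally, multiplication by an inverse is known to be accurate and backward stable in norm when the solution is nearly as large as it can be \cite{CF88}, \cite{DT12}. We enforce a componentwise form of this property by a small deterministic change of the right-hand side.

\subsection{Organization of the paper}\label{s13}

Part I (Sections \ref{s2} and \ref{s3}) fixes the model of computation and the problems. Part II (Sections \ref{s4} and \ref{s5}) treats Cauchy matrices and multipoint evaluation. Part III contains the main results. We approximate the Newton polygon in Section \ref{s6}, interpolate in Section \ref{s7}, and prove backward stability in Section \ref{s8}. That part does not use Section \ref{s5}. Part IV lists the questions that remain open.

\Part{PART I: BACKGROUND}

\section{Definitions and auxiliary results}\label{s2}

\subsection{The model of computation}\label{s21}

Logarithms have base 2, $D(z,\rho)$ is a closed disc, and $0<\xi\le1/2$.

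A {\em floating-point number of precision} $b$ has the form $2^e(x+y\sqrt{-1})$, with integers $e,x,y$ and $|x|,|y|<2^b$. An arithmetic operation at precision $b$ has relative error $O(2^{-b})$, and there is no overflow or underflow. We count these operations together with the usual integer operations (arithmetic, comparisons, shifts, and bit operations) on significands, exponents, and addresses. All our integers have length $O(\lambda+e_+)$, where $e_+$ is the length of the longest input exponent.

{\em In all our theorems the input has precision $O(\lambda)$, and the algorithms run at precision $O(\lambda)$.}

The proofs use the inner tolerance $\varepsilon=2^{-c\lambda}$, where $c$ is a large integer constant. The working precision is a still larger multiple of $\lambda$. A theorem stated for $\xi$ can be applied with $\varepsilon$ at the same asymptotic cost. We write $X\lesssim Y$ if $X\le2^{O(\lambda)}Y$ with a constant that does not depend on $c$. So a bound $X\lesssim\varepsilon Y$ gives $X\le\xi Y$ once $c$ is large enough.

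We use the following standard facts. A modulus, a logarithm, a root of unity, a power $2^\tau$, and $\exp(w)$ for $|w|\le2^{O(\lambda)}$ can each be computed to accuracy $\varepsilon$ in $O(\lambda)$ operations, by argument reduction and Taylor series. An FFT whose length $k\le2^{O(\lambda)}$ is a power of 2 takes $O(k\lambda)$ operations. Each of its outputs has error at most $\varepsilon$ times the sum of the moduli of the inputs \cite[Chapter 24]{H02}.

\begin{fact}\label{fsep}
Distinct numbers $z,z'$ of precision $b$ satisfy $|z-z'|\ge2^{-b-2}\max\{|z|,|z'|\}$.
\end{fact}

\begin{proof}
Let $z$ have the smaller exponent $e$. Then $|z-z'|\ge2^e\ge2^{-b-1}|z|$. This suffices unless $|z'|>2|z|$, and in that case $|z-z'|\ge|z'|/2$.
\end{proof}

\subsection{Newton majorants}\label{s22}

We identify a polynomial $f(z)=\sum_jf_jz^j$ with its coefficient vector.

\begin{definition}\label{dmaj}
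For $r>0$ write $\|f\|_r=\max_j|f_j|r^j$. The {\em Newton majorant} of $f$ is the sequence $\hat f_j=\inf_{r>0}\|f\|_r/r^j$.
\end{definition}

This is the least log-concave majorant of $(|f_j|)$. The points $(j,\log\hat f_j)$ lie on the {\em Newton polygon}, that is, on the upper convex hull of the points $(j,\log|f_j|)$. The definition gives $|f_j|\le\hat f_j$ and $\|\hat f\|_r=\|f\|_r$.

\begin{lemma}\label{ldefl}
If $f(z)=(z-s)g(z)$ has degree at most $n$, then for all $r>0$
$$\frac{\|f\|_r}{2\max\{r,|s|\}}\le\|g\|_r\le\frac{n\|f\|_r}{\max\{r,|s|\}}.$$
\end{lemma}

\begin{proof}
The left inequality follows from $f_j=g_{j-1}-sg_j$. For the right one use $g_j=\sum_{k>j}f_ks^{k-j-1}$ if $|s|\le r$, and $g_j=-\sum_{k\le j}f_ks^{k-j-1}$ if $|s|>r$.
\end{proof}

\subsection{Windows of a concave sequence}\label{s23}

\begin{definition}\label{dwin}
Let $(h_j)$ be a concave sequence on a finite interval of integers. For real $\tau$ and $E>0$ write
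$$H(\tau)=\max_j(h_j+j\tau),\qquad \Delta(j,\tau)=H(\tau)-h_j-j\tau.$$
We call $\Delta(j,\tau)$ a {\em deficit} and $J_E(\tau)=\{j:\Delta(j,\tau)\le E\}$ a {\em window}.
\end{definition}

\begin{lemma}\label{lwin}
(i) The window $J_E(\tau)$ is an interval whose endpoints are nondecreasing in $\tau$.

(ii) If it has $w$ elements, $j\in J_E(\tau)$, and $|j'-j|\ge(c+1)w$, then $\Delta(j',\tau)\ge cE$.
\end{lemma}

\begin{proof}
The deficit is convex in $j$ and vanishes at some $j^*$, so the window is an interval. If $j$ lies to its left and $\tau'>\tau$, then $\Delta(j,\tau')\ge h_{j^*}-h_j+(j^*-j)\tau'\ge\Delta(j,\tau)>E$. The right endpoint is treated symmetrically.

In (ii) we have $|j'-j^*|\ge cw$. The index at distance $w$ from $j^*$ in the direction of $j'$ has deficit above $E$, and convexity gives the claim.
\end{proof}

In our algorithms $h_j$ and $\tau$ are rational. We find $H(\tau)$ and $J_E(\tau)$ exactly by binary search.

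\section{Evaluation and interpolation as matrix problems}\label{s3}

Let $V=(s_i^j)$ and $C=(\frac1{s_i-t_j})$, for $0\le i<m$ and $0\le j<n$, where $s_i\ne t_j$. We number the problems as in \cite{P17}.

\medskip
\noindent{\bf Problem 1 (polynomial evaluation).} Compute $V{\bf p}$.

\noindent{\bf Problem 2 (polynomial interpolation).} Solve $V{\bf p}={\bf v}$.

\noindent{\bf Problem 3 (rational evaluation).} Compute $C{\bf u}$.

\noindent{\bf Problem 4 (rational interpolation).} Solve $C{\bf u}={\bf v}$.

\noindent{\bf Problem 5 (coefficients from roots).} Expand $l(z)=\prod_{i=0}^{n-1}(z-s_i)$.
\medskip

In Problems 2, 4, and 5 we have $m=n$, and all knots are distinct. The $i$th column of $W=V^{-1}$ is the Lagrange polynomial
\begin{equation}\label{eqlag}
L_i(z)=\frac{q_i(z)}{l'(s_i)},\qquad q_i(z)=\frac{l(z)}{z-s_i}.
\end{equation}
We let $\widehat W$ denote the matrix with the columns $\hat L_i$.

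Write $g(z)=\prod_j(z-t_j)$. Applying Lagrange's formula to $g(z)\sum_ju_j/(z-t_j)$ gives the classical expression \cite{S59}
\begin{equation}\label{eqcinv}
(C^{-1})_{j,i}=\frac{l(t_j)}{g'(t_j)}\cdot\frac1{t_j-s_i}\cdot\frac{g(s_i)}{l'(s_i)}.
\end{equation}

\Part{PART II: CAUCHY MATRICES AND EVALUATION}

\section{Cauchy sums and products at arbitrary knots}\label{s4}

We need a form of the FMM that answers queries one at a time, at a cost independent of the distribution of the knots. Let $s_0,\dots,s_{n-1}$ be distinct knots with weights $x_0,\dots,x_{n-1}$. We assume that a bound on the moduli of the query points is known in advance. Such a bound is available in all our applications, and its value does not affect the cost. Write $K=4\lambda$.

\subsection{Partition of the knots}\label{s41}

In this subsection $n\ge K$. A {\em square} is a half-open dyadic square $A$, with side $\ell(A)$ and center $o(A)$. Four congruent {\em root} squares with the common corner $0$ contain all knots and query points, and we consider only squares inside them. Let $\bar A$ be the union of $A$ and its at most eight congruent neighbors. We treat a point as a square of side $0$.

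Sort the knots of each root in the depth-first order of its quadtree, so that the knots of any square are consecutive. Cut each list into runs of $K$ knots, with fewer than $K$ left over. {\em Mark} the smallest square containing each run. Also mark the smallest square containing any two marked squares of one root. There are at most $2n/K$ marked squares, and each contains at least $K$ knots.

The knots of any square $B$ split into {\em items}: at most four marked squares smaller than $B$, and fewer than $8K$ single knots. Indeed, if a quarter of $B$ contains marked squares, then one of them contains all the others and hence all runs lying in that quarter. In every quarter, fewer than $2K$ knots lie outside these runs.

The roots, the marked squares, and their congruent neighbors are called {\em stored}. The {\em parent} of a stored square other than a root, or of a query point, is the smallest stored square properly containing it. For stored $A$, let $\Pi(A)$ be the set of items of the squares that make up $\bar A$.

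Sorting and a compressed quadtree produce all these objects in $O(n\log n)$ operations and find the parent of a point in $O(\log n)$ operations \cite[Chapter 2]{HP11}. A marked square contains two distinct knots. So Fact \ref{fsep} shows that the centers of all stored squares are numbers of precision $O(\lambda)$.

\begin{lemma}\label{lsep}
Let $A$ be a stored square or a query point, with parent $A'$, and let $Q\in\Pi(A')$. Then either $Q\subset\bar A$, or $Q$ is disjoint from $\bar A$ and its distance from $A$ in the maximum norm is at least $\max\{\ell(A),\ell(Q)\}$.
\end{lemma}

\begin{proof}
This is clear if $\ell(Q)\le\ell(A)$. Otherwise $Q$ is marked and $\ell(A)<\ell(Q)<\ell(A')$. If $A$ met $\bar Q$, then a stored square of side $\ell(Q)$ would contain $A$, and $A'$ would not be the parent. Hence $A$ lies outside $\bar Q$.
\end{proof}

For a stored square $A$, call $(A,Q)$ a {\em pair} if $Q\in\Pi(A')$ lies outside $\bar A$. For a query point $z$ with parent $A'$, call $(z,Q)$ a pair if $Q\in\Pi(A')$ is marked, and let $\mathcal N(z)$ be the set of single knots in $\Pi(A')$.

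The sets $\bar A$ decrease along the chain of stored squares containing $z$, and the first of them contains all knots. Therefore every knot $s\notin\mathcal N(z)$ belongs to exactly one pair $(A,Q)$ with $z\in A$ and $s\in Q$. By Lemma \ref{lsep}, every pair satisfies
\begin{equation}\label{eqsep}
|o(A)-o(Q)|\ge\ell(A)+\ell(Q)>0.
\end{equation}

\subsection{Expansions and rounding errors}\label{s42}

\begin{theorem}\label{thfmm}
After $O(n\lambda)$ operations of preprocessing, a query point $z$ of precision $O(\lambda)$ can be processed in $O(\lambda)$ operations. The output is a set $\mathcal N(z)$ of $O(\lambda)$ knots together with

(i) the product $\prod_{s_i\notin\mathcal N(z)}(z-s_i)$, with relative error at most $\varepsilon$, and

(ii) the sum $\sum_{s_i\notin\mathcal N(z)}\frac{x_i}{z-s_i}$, with error at most $\varepsilon\sum_{s_i\notin\mathcal N(z)}\frac{|x_i|}{|z-s_i|}$.

(iii) For every knot $s\notin\mathcal N(z)$, the disc $D(z,3|z-s|)$ contains at least $4\lambda$ knots.
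\end{theorem}

\begin{proof}
If $n<K$, put all knots into $\mathcal N(z)$. Otherwise use the above partition.

{\em Property (iii).} Let $A'$ be the parent of $z$. If $s\notin\bar{A'}$, then $|z-s|\ge\ell(A')$ and $A'$ is not a root. So $\bar{A'}$ contains a marked square, and $\bar{A'}\subset D(z,3\ell(A'))$. If $s\in\bar{A'}$, then $s$ lies in a marked square $Q$ paired with $z$. In this case $|z-s|\ge\ell(Q)$, and so $Q\subset D(z,3|z-s|)$.

{\em Truncation.} For a pair $(A,Q)$, $z\in A$, and $s\in Q$, write $d=o(A)-o(Q)$, $\alpha=z-o(A)$, and $\beta=s-o(Q)$. By (\ref{eqsep}), $|\alpha|+|\beta|\le|d|/\sqrt2$. Hence
\begin{equation}\label{eqser}
\frac1{z-s}=\sum_{k\ge0}\frac{(\beta-\alpha)^k}{d^{k+1}},\qquad
z-s=d\exp\Big(-\sum_{k\ge1}\frac{(\beta-\alpha)^k}{kd^k}\Big).
\end{equation}
Keep the terms with $k<k_0$. The two series then have errors at most $6\cdot2^{-k_0/2}/|z-s|$ and $4\cdot2^{-k_0/2}$. So some $k_0=O(\lambda)$ suffices.

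{\em Cost.} For every marked $Q$ compute the moments $\sum(s_i-o(Q))^k$ and $\sum x_i(s_i-o(Q))^k$, for $k<k_0$, where the sums range over the $n_Q$ knots of $Q$. They are obtained from the items of $Q$ by the binomial theorem.

For every stored $A$ accumulate the contributions of the pairs of $A$ and of its ancestors. They consist of two polynomials of degree less than $k_0$ in $z-o(A)$ and of the product $\pi_A$ of the constants $d^{n_Q}$. To obtain them, re-expand the polynomials of the parent at $o(A)$ and add the pairs of $A$.

A re-expansion or a marked item costs $O(\lambda^2)$ operations, and a single knot costs $O(\lambda)$. Each of the $O(n/\lambda)$ squares therefore costs $O(\lambda^2)$. A query evaluates the polynomials of its parent, adds $O(1)$ pairs with $\alpha=0$, and takes one exponential. This costs $O(\lambda)$ operations.

{\em Rounding.} Let $u$ be the unit roundoff. The product of the constants has at most $n$ factors $d$, so its relative error is $O(nu)$.

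To evaluate the two truncated sums, we first form differences of knots, centers, and $z$, as well as the reciprocals $1/d$. All of them have relative error $O(u)$. After that we only add and multiply. Expand the result into monomials without collecting like terms. Rounding multiplies each monomial by at most $2^{O(\lambda)}$ factors $1+O(u)$. So the error is at most $2^{O(\lambda)}u$ times the sum of the moduli of the monomials.

That sum is obtained from the truncated series (\ref{eqser}) by replacing $x_i$ with $|x_i|$, $d$ with $|d|$, and $\beta-\alpha$ with $\alpha^++\beta^+$. Here $\beta^+$ is the length of the path from $s$ to $o(Q)$ through the intermediate centers, and $\alpha^+$ is the length of the corresponding path from $z$ to $o(A)$. Nested squares $B\subset B'$ satisfy $|o(B)-o(B')|\le(\ell(B')-\ell(B))/\sqrt2$. Hence
$$\alpha^++\beta^+\le(\ell(A)+\ell(Q))/\sqrt2\le|d|/\sqrt2.$$
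A knot $s_i$ thus contributes at most $6|x_i|/|z-s_i|$ to the first sum of moduli and at most $4$ to the second. A suitable $u=2^{-O(\lambda)}$ gives (i) and (ii).
\end{proof}

Treating $\mathcal N(z)$ directly, we obtain $l(z)$ with relative error $O(\varepsilon)$ in $O(\lambda)$ operations. The same holds for $l'(s_i)=\prod_{k\ne i}(s_i-s_k)$, because $s_i\in\mathcal N(s_i)$ by (iii).

\begin{theorem}\label{thcauchy}
For an $m\times n$ Cauchy matrix $C$, one can compute $C{\bf x}$ with error at most $\xi|C||{\bf x}|$ in $O((m+n)\lambda)$ operations. If $m=n$ and the knots are distinct, one can compute $C^{-1}{\bf x}$ with error at most $\xi|C^{-1}||{\bf x}|$ in $O(n\lambda)$ operations.
\end{theorem}

\begin{proof}
Merge equal knots $t_j$ by adding their weights. Then apply Theorem \ref{thfmm} to these knots and the query points $s_i$. For the inverse use (\ref{eqcinv}), whose first and last factors we know with relative error $O(\varepsilon)$.
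\end{proof}

\section{Multiplication by Vandermonde matrices and their transposes}\label{s5}

The first lemma uses the reduction to a CV matrix from \cite{P17}.

\begin{lemma}\label{ldisc}
If all $|s_i|\le1$, then every entry of $V{\bf x}$ or $V^T{\bf x}$ can be computed with error at most $\varepsilon\sum_j|x_j|$, in $O((m+n)\lambda)$ operations overall. It is enough to know the knots to $O(\lambda)$ bits.
\end{lemma}

\begin{proof}
Let $k$ be the least power of 2 with $k\ge n$. Write $R=1+1/k$ and $z_g=R\exp(2\pi g\sqrt{-1}/k)$. Lagrange's formula gives
$$s^j=\frac{1-(s/R)^k}{k}\sum_{g=0}^{k-1}\frac{z_g^{j+1}}{z_g-s},\qquad 0\le j<k.$$
So $V$ is a product of diagonal matrices, a Cauchy matrix, and a submatrix of a Fourier matrix. Since $|z_g-s_i|\ge1/k$, all their entries are $O(k)$. Moving the knots and the points $z_g$ by at most $\eta\le1/(4k)$ changes the entries by $O(k^2\eta)$. Now apply Theorem \ref{thcauchy} and the FFT with a sufficiently small tolerance $2^{-O(\lambda)}$.
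\end{proof}

The next lemma is a variant of the ring decomposition of \cite{IM23} that also covers the transpose. Let the knots be nonzero. Choose multiples $\tau_i$ of $1/n$ with $|\tau_i-\log|s_i||\le1/n$, so that $|s_i|^j$ is within a factor of 2 of $2^{j\tau_i}$ for $j\le n$.

\begin{lemma}\label{lscaled}
Let $(h_j)$ be a concave sequence on a subinterval of $\{0,\dots,n-1\}$, and let $A_{i,j}=2^{h_j-H(\tau_i)}s_i^j$. Then $A$ and $A^T$ can be applied to a vector with entries $O(1)$ in $O((m+n)\lambda)$ operations, with error $O((m+n)\varepsilon)$ in every entry.
\end{lemma}

\begin{proof}
We have $|A_{i,j}|\le2^{1-\Delta(j,\tau_i)}$. Let $E=\log(1/\varepsilon)$. In row $i$ we may drop any entries outside the window $J_E(\tau_i)$.

Sort the rows by $\tau_i$ and group them as follows. Let $j_k$ be the right endpoint of the window of the first ungrouped row. The $k$th group consists of all ungrouped rows whose windows contain $j_k$. By Lemma \ref{lwin}(i), these rows are consecutive, $j_1<j_2<\cdots$, and the windows of the $k$th group lie in $(j_{k-1},j_{k+1}]$. For the first and the last group, this range extends to the corresponding end of the sequence.

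Split the range into the blocks $j\ge j_k$ and $j<j_k$. For any $R>0$,
$$A_{i,j}=A_{i,j_k}\cdot(s_i/R)^{j-j_k}\cdot\big(2^{h_j-h_{j_k}}R^{j-j_k}\big).$$
In the first block take $R=2^{\tau+1/n}$, where $\tau$ is the largest $\tau_i$ of the group. In the second take $R=2^{\tau-1/n}$, where $\tau$ is the smallest one.

The first factor has modulus at most 2. The second is an entry of a Vandermonde matrix whose knots $s_i/R$ or $R/s_i$ lie in the unit disc. The third is at most $2^{1+\Delta(j_k,\tau)}\le2/\varepsilon$. So we can apply Lemma \ref{ldisc} with tolerance $\varepsilon^2$ to every block. The heights and the widths of the blocks sum to $O(m+n)$.
\end{proof}

\begin{theorem}\label{theval}
For arbitrary complex knots, one can compute $V{\bf x}$ and $V^T{\bf x}$ with errors at most $\xi|V||{\bf x}|$ and $\xi|V^T||{\bf x}|$ in $O((m+n)\lambda)$ operations.
\end{theorem}

\begin{proof}
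Zero knots affect only the column $j=0$ and are handled directly. For each nonzero $x_k$ choose an integer $e_k$ within 1 of $\log|x_k|$.

For $V{\bf x}$, let $(h_j)$ be the least concave majorant of the values $e_j$, between the first and the last nonzero $x_j$. Then
$$(V{\bf x})_i=2^{H(\tau_i)}\sum_jA_{i,j}\,x_j2^{-h_j},\qquad |x_j|2^{-h_j}\le2.$$
The maximum defining $H(\tau_i)$ is attained at a vertex, where $h_j=e_j$. Hence $2^{H(\tau_i)}\le4(|V||{\bf x}|)_i$.

For $V^T{\bf x}$, delete the rows with $x_i=0$ and let $h_j=-\max_i(e_i+j\tau_i)$. Then $H(\tau_i)\le-e_i$, and so
$$(V^T{\bf x})_j=2^{-h_j}\sum_iA_{i,j}\,x_i2^{H(\tau_i)},\qquad |x_i|2^{H(\tau_i)}\le2.$$
Here $2^{-h_j}\le4(|V^T||{\bf x}|)_j$.

In both cases a planar convex hull gives $(h_j)$, and Lemma \ref{lscaled} completes the proof.
\end{proof}

\Part{PART III: INTERPOLATION}

\section{Approximation of the Newton polygon from the roots}\label{s6}

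In this section the knots are distinct and nonzero, and they have been preprocessed as in Theorem \ref{thfmm}. Write
$$\varphi(\tau)=\max_{|z|=2^\tau}\log|l(z)|.$$
By Hadamard's three circles theorem $\varphi$ is convex, and its slopes lie in $[0,n]$. By Cauchy's inequalities,
\begin{equation}\label{eqphi}
\log\|l\|_{2^\tau}\le\varphi(\tau)\le\log\|l\|_{2^\tau}+\log(n+1).
\end{equation}
For an interval $I$, let $\var(I)$ be the total increase of the slope of $\varphi$ over the interior of $I$. Let $|I|$ be the length of $I$, and let $kI$ be the concentric interval of length $k|I|$.

\subsection{Estimating the maximum on a circle from few samples}\label{s61}

A sparse set of sample points could consist entirely of roots of $l$. We avoid this difficulty by averaging $\log|l|$ over small circles.

\begin{lemma}\label{lsample}
Let $2^{-O(\lambda)}\le\delta\le1$ and suppose that $\delta\var([\tau-\delta,\tau+\delta])\le\lambda$. Then an integer within $3\lambda$ of $\varphi(\tau)$ can be computed in $O(\lambda/\delta)$ operations.
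\end{lemma}

\begin{proof}
Write $r=2^\tau$ and $\rho=r\delta/20$, and let $\sigma$ be a one-sided derivative of $\varphi$ at $\tau$. By the hypothesis, the superharmonic function
$$U(\zeta)=\varphi(\tau)+\sigma(\log|\zeta|-\tau)+\lambda-\log|l(\zeta)|$$
is nonnegative on the annulus $|\log|\zeta|-\tau|\le\delta$. This annulus contains $D(\zeta,r\delta/2)$ whenever $|\zeta|=r$.

Choose $O(1/\delta)$ floating-point {\em samples} $z$ so that every point of the circle $|\zeta|=r$ is within $\rho/2$ of a sample. Take them so close to the circle that $D(z,8\rho)$ lies in the annulus and $n|\log|z|-\tau|\le1/4$.

By Jensen's formula, the mean of $\log|l|$ over the circle of radius $\rho'$ about $z$ is
$$P(z,\rho')=\sum_i\log\max\{|z-s_i|,\rho'\}.$$
For $\rho'\le8\rho$, the mean of $U$ over that circle is therefore
\begin{equation}\label{eqmean}
\varphi(\tau)+\lambda+\beta_z-P(z,\rho')\ge0,
\end{equation}
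where $\beta_z=\sigma(\log|z|-\tau)$ and $|\beta_z|\le1/4$.

For every sample compute
$$P^*(z)=\sum_{s_i\notin\mathcal N(z)}\log|z-s_i|+\sum_{s_i\in\mathcal N(z)}\log\max\{|z-s_i|,\rho\}$$
with error at most $1/4$. By Theorem \ref{thfmm}(i) this costs $O(\lambda)$ operations, if we multiply the squared moduli and take a single logarithm. By (\ref{eqmean}), every sample satisfies
$$P^*(z)\le P(z,\rho)\le\varphi(\tau)+\lambda+1/4.$$

Now let $|l|$ attain its maximum over the circle at $z_0$, so that $U(z_0)=\lambda$. Let $z$ be a sample within $\rho/2$ of $z_0$. The Poisson kernel of $D(z,\rho)$ at $z_0$ is at least $1/3$. Since $U$ is nonnegative and superharmonic, the mean (\ref{eqmean}) is at most $3\lambda$ for $\rho'=\rho$. It is nonnegative for $\rho'=8\rho$. Hence
$$P(z,\rho)\ge\varphi(\tau)-2\lambda-1/4,\qquad P(z,8\rho)-P(z,\rho)\le3\lambda.$$
Every knot contributes a nonnegative amount to the last difference, and a knot in $D(z,4\rho)$ contributes at least 1. So this disc contains at most $3\lambda$ knots. By Theorem \ref{thfmm}(iii), all knots in $D(z,\rho)$ belong to $\mathcal N(z)$. Thus $P^*(z)=P(z,\rho)$ for this sample.

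We output the largest computed value of $P^*$, rounded to an integer. Its error is at most $2\lambda+1$.
\end{proof}

\subsection{Bisection of the range of radii}\label{s62}

\begin{theorem}\label{thpolygon}
Given $n$ distinct nonzero knots, one can compute in $O(n\lambda)$ operations a concave sequence $h_0,\dots,h_n$ such that
\begin{equation}\label{eqH}
\|l\|_{2^\tau}\le2^{H(\tau)}\lesssim\|l\|_{2^\tau}\quad\text{for all real }\tau.
\end{equation}
\end{theorem}

\begin{proof}
{\em Step 1: a bound from the moduli of the knots.} Write $\theta_i=\log|s_i|$,
$$\psi(\tau)=\sum_i\max\{\tau,\theta_i\},\qquad\nu(\tau)=\sum_i2^{-|\tau-\theta_i|}.$$
Jensen's formula and the triangle inequality give
\begin{equation}\label{eqtrop}
\psi\le\varphi\le\psi+2\nu.
\end{equation}
Furthermore $\nu(\tau+y)\le2^{|y|}\nu(\tau)$, and $\sum_{a\in\mathbb Z}\nu(a)\le3n$.

Choose integers $e_i$ within 1 of $\theta_i$. Let $Z$ be the set of integers within $2+\log n$ of some $e_i$, so that $Z$ has $O(n\lambda)$ elements. Sort the knots by modulus and form running sums in both directions. In $O(n\lambda)$ operations we obtain, for all $a\in Z$, a number $\tilde\nu(a)$ and an integer $\Phi_0(a)$ such that
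$$\nu(a)\le\tilde\nu(a)\le2\nu(a),\qquad 0\le\Phi_0(a)-\psi(a)-2\nu(a)\le O(1).$$

A {\em gap} is a closed interval between consecutive elements of $Z$ that differ by at least 2, or one of the two closed rays beyond $Z$. Every point of a gap is within 1 of an integer outside $Z$, and hence at distance more than $\log n$ from all $\theta_i$. So on a gap $\psi$ is affine and $\nu\le1$.

{\em Step 2: bisection.} A {\em task} is a pair $(I,w)$, where $I$ is a dyadic interval of length at most 1 and $w\ge\var(5I)$. The initial tasks are $([a,a+1],64\tilde\nu(a))$, for $a,a+1\in Z$. They are valid because convexity and (\ref{eqtrop}) give
\begin{align*}
\var([a-2,a+3])&\le\big(\varphi(a+4)-\varphi(a+3)\big)-\big(\varphi(a-2)-\varphi(a-3)\big)\\
&\le\#\{i:a-3<\theta_i<a+4\}+2\nu(a+4)+2\nu(a-3)\\
&\le(16+32+16)\nu(a).
\end{align*}

A task is {\em final} if $w|I|\le48\lambda$. If it is not final, put $\delta=\lambda/w<|I|/48$. Lemma \ref{lsample} then applies at every point of $4I$ and costs $O(w)$ operations. Use it at the nine multiples of $|I|/2$ in $4I$.

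Let $I'$ be either half of $I$. Then $7I'\subset4I$, and $7I'\setminus5I'$ consists of two intervals of length $|I'|$ whose endpoints are among the nine points. Let $\gamma$ be the slope of the chord of $\varphi$ over the right interval minus the slope over the left one. Then $\var(5I')\le\gamma\le\var(7I')$. Our estimates give a number $\tilde\gamma$ within $12\lambda/|I'|$ of $\gamma$. So $w'=\tilde\gamma+12\lambda/|I'|$ satisfies
\begin{equation}\label{eqtask}
\var(5I')\le w'\le\var(7I')+24\lambda/|I'|.
\end{equation}
Create the task $(I',w')$ for each half, and continue until all remaining tasks are final.

{\em Step 3: the cost.} The values $w$ of the initial tasks sum to $O(n)$. If a later task $(I',w')$ is not final, then (\ref{eqtask}) gives
$$48\lambda/|I'|<w'\le2\var(7I')\le2n.$$
So at most $\log n$ lengths occur among such tasks, and $1/\delta=O(n)$ in every use of Lemma \ref{lsample}. For a fixed length, every point is interior to at most seven intervals $7I'$. The corresponding values $w'$ therefore sum to at most $14n$. Hence the bisection takes $O(n\lambda)$ operations.

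{\em Step 4: the output.} Let $\mathcal T$ consist of $Z$ and the endpoints of all tasks. At $a\in Z$ we know the upper bound $\Phi_0(a)$ on $\varphi$. At the endpoints and the midpoint of a task that is not final, we know the upper bound given by our estimate plus $3\lambda$. For $\tau\in\mathcal T$, let $\Phi(\tau)$ be the least of these bounds, and define
$$h_j=\min_{\tau\in\mathcal T}\big(\Phi(\tau)-j\tau\big),\qquad 0\le j\le n.$$
This sequence is concave. Processing the tasks from left to right lists $\mathcal T$ in increasing order, so one convex hull scan gives all $h_j$ in $O(n\lambda)$ operations. Since $\Phi\ge\varphi$, inequality (\ref{eqphi}) gives $|l_j|\le2^{h_j}$. This proves the left part of (\ref{eqH}).

For the right part it suffices, by (\ref{eqphi}), to prove that $h_j+j\tau\le\varphi(\tau)+O(\lambda)$ for all $j$ and $\tau$. The left side is affine in $\tau$ and is at most $\Phi$ on $\mathcal T$. The real line is covered by the final tasks and the gaps.

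At both ends of a final task we have $\Phi\le\varphi+O(\lambda)$. For a task created by bisection this follows from Lemma \ref{lsample}. For an initial task it follows from (\ref{eqtrop}), because then $\nu(a)\le\lambda$. The chord of $\varphi$ over a final task exceeds $\varphi$ by at most $w|I|\le48\lambda$. This proves the claim on the final tasks.

At the finite endpoints of a gap we have $\Phi\le\psi+O(1)$, and $\psi$ is affine on the gap. On the left and the right ray its slopes are $0\le j$ and $n\ge j$. So $h_j+j\tau\le\psi(\tau)+O(1)\le\varphi(\tau)+O(1)$ on every gap.
\end{proof}

\section{Interpolation with forward error bounds}\label{s7}

\subsection{The choice of circles}\label{s71}

Let the knots be distinct and nonzero, and take $(h_j)$ from Theorem \ref{thpolygon}. For $0\le j<n$ write $\tau^{(j)}=h_j-h_{j+1}$. These numbers are nondecreasing, and the deficits of $j$ and $j+1$ vanish at $\tau^{(j)}$. So the windows $J_\lambda(\tau^{(j)})$ cover all $n$ {\em edges} $\{j,j+1\}$.

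Select windows greedily: take the first uncovered edge, select the last window containing it, and repeat. By Lemma \ref{lwin}(i), an edge lies in at most two selected windows. Each window contains an edge, so the selected windows have at most $4n$ elements in total. {\em Assign} every $j<n$ to one selected $\tau$ whose window contains $j$ and $j+1$.

Recall that $\varepsilon=2^{-c\lambda}$. For a selected $\tau$ whose window has $w$ elements, let $k$ be the least power of 2 with $k\ge(c+1)w$. Write $r=2^\tau$ and $z_g=r\exp(2\pi g\sqrt{-1}/k)$, for $0\le g<k$. All circles together carry $O(n)$ points. For $j$ assigned to $\tau$ and for a polynomial $f$, write
\begin{equation}\label{eqalias}
S_j(f)=\frac1k\sum_{g=0}^{k-1}z_g^{-j}f(z_g)=\sum_{j'\equiv j\ ({\rm mod}\ k)}f_{j'}r^{j'-j}.
\end{equation}
The next lemma shows that the same circle serves the $j$th coefficient of every Lagrange polynomial.

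\begin{lemma}\label{lalias}
Let $j$ be assigned to $\tau$, let $r=2^\tau$, and let $f$ be $l$ or one of the polynomials $q_i$ of (\ref{eqlag}). Then
$$\|f\|_r\,r^{-j}\lesssim\hat f_j\qquad\text{and}\qquad|S_j(f)-f_j|\lesssim\varepsilon\hat f_j.$$
\end{lemma}

\begin{proof}
Let $f=q_i$. For $0\le j'<n$ and real $\sigma$ write
$$b_{j'}=\min\{2^{h_{j'+1}},2^{h_{j'}}/|s_i|\},\qquad B(\sigma)=\frac{2^{H(\sigma)}}{\max\{2^\sigma,|s_i|\}}.$$
Let $\Delta^-$ and $\Delta^+$ be the smaller and the larger of the deficits $\Delta(j',\sigma)$ and $\Delta(j'+1,\sigma)$. The definitions give
\begin{equation}\label{eqb}
2^{-\Delta^+}B(\sigma)\le b_{j'}2^{j'\sigma}\le2^{-\Delta^-}B(\sigma).
\end{equation}
Lemma \ref{ldefl} and (\ref{eqH}) give
\begin{equation}\label{eqB}
B(\sigma)\lesssim\|f\|_{2^\sigma}\le nB(\sigma).
\end{equation}

We use these inequalities three times. For arbitrary $\sigma$ they give $b_j2^{j\sigma}\lesssim\|f\|_{2^\sigma}$, and hence $b_j\lesssim\hat f_j$. For $\sigma=\tau$ and $j'=j$ we have $\Delta^+\le\lambda$, so
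$$\|f\|_r\,r^{-j}\le nB(\tau)r^{-j}\le n2^\lambda b_j\lesssim\hat f_j.$$
This is the first claim. For $\sigma=\tau^{(j')}$ both deficits vanish, and we obtain $|f_{j'}|\le nb_{j'}$.

Now let $j'\ne j$ be congruent to $j$ modulo $k$. Apply Lemma \ref{lwin}(ii) to $j,j'$ and to $j+1,j'+1$. It shows that $\Delta^-\ge c\lambda$ at $\sigma=\tau$. Hence $|f_{j'}|r^{j'}\le n\varepsilon B(\tau)$, and (\ref{eqalias}) gives the second claim.

For $f=l$ use the same argument with $b_{j'}=2^{h_{j'}}$ for $0\le j'\le n$, with $B(\sigma)=2^{H(\sigma)}$, and with $\Delta^-=\Delta^+=\Delta(j',\sigma)$.
\end{proof}

\subsection{Approximate factorization of the inverse Vandermonde matrix}\label{s72}

\begin{theorem}\label{thint}
For any $n$ distinct complex knots, $O(n\lambda)$ operations suffice to compute

(i) the vector $V^{-1}{\bf x}$ with error at most $\xi\widehat W|{\bf x}|$,

(ii) the vector $V^{-T}{\bf x}$ with error at most $\xi\widehat W^T|{\bf x}|$, and

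(iii) all coefficients $l_j$, with errors at most $\xi\hat l_j$.
\end{theorem}

\begin{proof}
First let the knots be nonzero. Round every point $z_g$ to a number $\tilde z_g$ of precision $O(\lambda)$ with $|\tilde z_g-z_g|\le\varepsilon|z_g|$. By Fact \ref{fsep}, we can arrange that $\tilde z_g$ is not a knot. For a polynomial $f$ of degree at most $n$ and for $r=|z_g|$,
\begin{equation}\label{eqround}
|f(\tilde z_g)|\lesssim\|f\|_r,\qquad|f(\tilde z_g)-f(z_g)|\lesssim\varepsilon\|f\|_r.
\end{equation}

Let $g$ now range over the points of all circles. Put $F_{j,g}=z_g^{-j}/k$ if $z_g$ is one of the $k$ points of the circle to which $j$ is assigned, and $F_{j,g}=0$ otherwise. Define
$$W'=FD_1C'D_2,\qquad D_1=\diag\big(l(\tilde z_g)\big),\quad C'=\Big(\frac1{\tilde z_g-s_i}\Big),\quad D_2=\diag\Big(\frac1{l'(s_i)}\Big).$$
The entries of $D_1C'D_2$ are the values $L_i(\tilde z_g)=q_i(\tilde z_g)/l'(s_i)$. Hence Lemma \ref{lalias} and (\ref{eqround}) give
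\begin{equation}\label{eqfact}
|W'-W|\lesssim\varepsilon\widehat W,\qquad|F|\,|D_1|\,|C'|\,|D_2|\lesssim\widehat W.
\end{equation}

Each of the four factors, and the transpose of each, is a matrix $M$ that we can apply to a vector ${\bf y}$ with error at most $\varepsilon|M||{\bf y}|$ in $O(n\lambda)$ operations. For $D_1$, $C'$, and $D_2$ this was proved in Section \ref{s4}. For $F$ we use one FFT per circle and scaling by $r^{-j}/k$. Here the indices assigned to one circle are distinct modulo $k$, and all entries of a Fourier matrix have modulus 1.

Applying the four factors in turn, we obtain $W'{\bf x}$ with error at most
$$\big((1+\varepsilon)^4-1\big)\,|F|\,|D_1|\,|C'|\,|D_2|\,|{\bf x}|.$$
Together with (\ref{eqfact}) this proves (i). Applying the transposed factors in the reverse order proves (ii). For (iii), apply $F$ to the vector $(l(\tilde z_g))$, use Lemma \ref{lalias} and (\ref{eqround}) for $f=l$, and recall that $l_n=1$.

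Finally let $s_0=0$. Let $l^*$ and $L_i^*$ be the node polynomial and the Lagrange polynomials of the other knots. Then $l=zl^*$, $L_0=l^*/l^*(0)$, and $L_i=zL_i^*/s_i$ for $i\ge1$. Multiplication by $z$ shifts the Newton majorant by one position. So all three claims follow from those for the nonzero knots.
\end{proof}

By part (i), the error of the computed interpolant has norm at most $\xi\sum_i|v_i|\,\|L_i\|_r$ in all norms $\|\cdot\|_r$ simultaneously. For each $r$, this is at most $n$ times the change that a relative perturbation $\xi$ of a single value $v_i$ can cause.

\section{Backward stable polynomial and rational interpolation}\label{s8}

Our forward bounds are small relative to the solution unless its terms $v_iL_i$, or their analogs for $C^{-1}$, nearly cancel. We remove all such cancellation by slightly rescaling two groups of the values $v_i$.

\subsection{Two lemmas on cancellation}\label{s81}

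\begin{lemma}\label{lstair}
Let $T\ge2$ and let $w_i(r)=c_i/\max\{r,r_i\}$ for at most $n$ indices $i$. Here $T$, $c_i$, and $r_i$ are powers of 2, except that one $r_i$ may vanish. In $O(n\lambda)$ operations one can find disjoint index sets $\mathcal S_0$ and $\mathcal S_1$ with the following property. For every $r>0$, one of the two sets contains an index $k$ such that
$$w_k(r)\ge\frac1T\max_iw_i(r),\qquad w_{k'}(r)\le\frac1Tw_k(r)\ \text{ for all other $k'$ in that set}.$$
\end{lemma}

\begin{proof}
Write $d_i=c_i/r_i\in(0,\infty]$, so that $w_i(r)=\min\{c_i/r,d_i\}$. Scan the indices in nonincreasing order of $c_i$. Keep the first index, and keep a later one if its $d_i$ is at least $T$ times that of the index kept last. Then scan the kept indices in the reverse order. Keep the first again, and keep a later one if its $c_i$ is at least $T$ times that of the index kept last.

For every $i$, some surviving $k$ has $c_k\ge c_i/T$ and $d_k\ge d_i/T$, and hence $w_k\ge w_i/T$. Renumber the survivors consecutively, so that $c_{k+1}\ge Tc_k$ and $d_{k+1}\le d_k/T$. Let $\mathcal S_0$ and $\mathcal S_1$ consist of the even and the odd survivors.

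Fix $r$, and let $k$ maximize $w_k(r)$ among the survivors. If there is a survivor $k+1$, then $w_{k+1}(r)\le w_k(r)\le c_k/r<c_{k+1}/r$, and so $w_{k+1}(r)=d_{k+1}$. Therefore
$$w_{k'}(r)\le d_{k'}\le d_{k+1}/T\le w_k(r)/T\qquad\text{for }k'\ge k+2.$$
Symmetrically, $w_{k-1}(r)=c_{k-1}/r$ if there is a survivor $k-1$, and $w_{k'}(r)\le w_k(r)/T$ for $k'\le k-2$.
\end{proof}

\begin{lemma}\label{leta}
Given two vectors ${\bf f},{\bf g}$ of $n$ floating-point numbers, one can find in $O(n)$ operations a number $\eta\in[0,\xi]$ such that
$$|f_j+\eta g_j|\ge\frac{\max\{|f_j|,\xi|g_j|\}}{4n}\qquad\text{for all }j.$$
\end{lemma}

\begin{proof}
Consider the $n+1$ candidates $k\xi/n$, for $0\le k\le n$, rounded down to the working precision. For every $j$ with $g_j\ne0$, delete a candidate nearest to the computed value of $-f_j/g_j$. Some candidate $\eta$ remains. Allowing for rounding, it is at distance at least $\xi/(3n)$ from all the exact quotients. So $\xi|g_j|\le3n|f_j+\eta g_j|$, and $|f_j|\le|f_j+\eta g_j|+\xi|g_j|\le4n|f_j+\eta g_j|$.
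\end{proof}

\subsection{The main theorem}\label{s82}

\begin{theorem}\label{thmixed}
Let $V$ and $C$ be $n\times n$ Vandermonde and Cauchy matrices with distinct complex knots. Let the knots and the vector ${\bf v}$ have precision $O(\lambda)$. Then $O(n\lambda)$ operations at precision $O(\lambda)$ suffice to compute deterministically

(i) a vector $\tilde{\bf p}$ such that $|\tilde p_j-p'_j|\le\xi\,\widehat{p'}_j$ for all $j$, where $V{\bf p}'={\bf v}'$, and

(ii) a vector $\tilde{\bf u}$ such that $|\tilde u_j-u'_j|\le\xi|u'_j|$ for all $j$, where $C{\bf u}'={\bf v}'$.

\noindent In each case ${\bf v}'$ is some vector with $|{\bf v}'-{\bf v}|\le\xi|{\bf v}|$.
\end{theorem}

\begin{proof}
Assume that ${\bf v}\ne{\bf 0}$. We treat both cases together. In case (i), let $M=V^{-1}$ and let $\|\cdot\|$ be any one of the norms $\|\cdot\|_r$. In case (ii), let $M=C^{-1}$ and let $\|{\bf y}\|=|y_j|$ for any one index $j$. These seminorms are monotone in the moduli of the entries. We must find $\tilde{\bf y}$ and ${\bf v}'$ such that
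\begin{equation}\label{eqgoal}
\|\tilde{\bf y}-M{\bf v}'\|\le\xi\|M{\bf v}'\|
\end{equation}
holds for all of them at once.

Let $M_i$ be the $i$th column of $M$, and write $\Sigma=\sum_i|v_i|\,\|M_i\|$. If $|{\bf x}|\le|{\bf v}|$, then Theorems \ref{thint} and \ref{thcauchy} compute $M{\bf x}$ with an error whose seminorm is at most $\varepsilon\Sigma$.

{\em The sizes of the columns.} For $v_i\ne0$, compute a power of two $c_i$ within a factor of 2 of $|v_i/l'(s_i)|$ in case (i), and of $|v_ig(s_i)/l'(s_i)|$ in case (ii). Here $g$ is the polynomial of (\ref{eqcinv}). Let $r_i$ approximate $|s_i|$ in the same way, with $r_i=0$ if $s_i=0$. There is a known number $\kappa\lesssim1$ with the following property. For each seminorm there are $r>0$ and $\beta>0$ such that
\begin{equation}\label{eqcols}
\beta w_i(r)\le|v_i|\,\|M_i\|\le\kappa\beta w_i(r)\qquad\text{whenever }v_i\ne0.
\end{equation}
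In case (i) this follows from (\ref{eqlag}) and Lemma \ref{ldefl}. In case (ii) it follows from (\ref{eqcinv}) and Fact \ref{fsep}, with $r=|t_j|$, or with any sufficiently small $r$ if $t_j=0$.

{\em Two test vectors.} Increase $\kappa$ so that $T=2n\kappa$ is a power of 2, and apply Lemma \ref{lstair}. For $a=0,1$, let ${\bf v}^{(a)}$ agree with ${\bf v}$ on $\mathcal S_a$ and vanish elsewhere. Fix a seminorm, and take the set $\mathcal S_a$ and the index $k$ that the lemma provides for its $r$. By (\ref{eqcols}) and the triangle inequality,
\begin{equation}\label{eqlarge}
\|M{\bf v}^{(a)}\|\ge\beta w_k(r)\Big(1-\frac{n\kappa}T\Big)\ge\frac{\beta}{2T}\max_iw_i(r)\ge\frac{\Sigma}{T^2}.
\end{equation}

{\em The output.} Compute approximations ${\bf y}$, ${\bf y}^{(0)}$, and ${\bf y}^{(1)}$ to $M{\bf v}$, $M{\bf v}^{(0)}$, and $M{\bf v}^{(1)}$. Apply Lemma \ref{leta} to ${\bf y}$ and ${\bf y}^{(0)}$, and compute ${\bf f}={\bf y}+\eta_0{\bf y}^{(0)}$. Apply it again to ${\bf f}$ and ${\bf y}^{(1)}$, and output $\tilde{\bf y}={\bf f}+\eta_1{\bf y}^{(1)}$. None of these steps depends on the seminorm.

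Write ${\bf v}'={\bf v}+\eta_0{\bf v}^{(0)}+\eta_1{\bf v}^{(1)}$. The sets $\mathcal S_0$ and $\mathcal S_1$ are disjoint, so $|{\bf v}'-{\bf v}|\le\xi|{\bf v}|$. With the rounding errors included,
$$\|\tilde{\bf y}-M{\bf v}'\|=O(\varepsilon\Sigma).$$
The two applications of Lemma \ref{leta} give
$$\|\tilde{\bf y}\|\ge\frac{\xi}{16n^2}\max\{\|{\bf y}^{(0)}\|,\|{\bf y}^{(1)}\|\}-O(\varepsilon\Sigma).$$
Combining this with (\ref{eqlarge}), we obtain
$$\|M{\bf v}'\|\ge\frac{\xi\Sigma}{16n^2T^2}-O(\varepsilon\Sigma).$$
Since $n^2T^2/\xi^2\lesssim1$, inequality (\ref{eqgoal}) holds when the constant $c$ is large enough.
\end{proof}

\begin{corollary}\label{coback}
Under the assumptions of Theorem \ref{thmixed}, and at the same cost, one can compute $\tilde{\bf p}$ and $\tilde{\bf u}$ such that $(V+\delta V)\tilde{\bf p}={\bf v}$ and $(C+\delta C)\tilde{\bf u}={\bf v}$ for some matrices with $|\delta V|\le\xi|V|$ and $|\delta C|\le\xi|C|$.
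\end{corollary}

\begin{proof}
By the Oettli--Prager theorem \cite{OP64}, a matrix $\delta M$ with $(M+\delta M){\bf y}={\bf v}$ and $|\delta M|\le\xi|M|$ exists if and only if $|M{\bf y}-{\bf v}|\le\xi|M||{\bf y}|$. Apply Theorem \ref{thmixed} with $\xi'=\xi/(6n)$.

Let $r=|s_i|$, or let $r$ tend to $0$ if $s_i=0$. Then $|v_i|\le2|p'(s_i)|\le2n\|{\bf p}'\|_r$ and $\|{\bf p}'\|_r\le2\|\tilde{\bf p}\|_r$. Hence
$$|\tilde p(s_i)-v_i|\le n\xi'\|{\bf p}'\|_r+\xi'|v_i|\le6n\xi'\|\tilde{\bf p}\|_r\le\xi(|V||\tilde{\bf p}|)_i.$$
Likewise $|C\tilde{\bf u}-{\bf v}|\le\xi'|C||{\bf u}'|+\xi'|{\bf v}|\le3\xi'|C||{\bf u}'|\le\xi|C||\tilde{\bf u}|$.
\end{proof}

\Part{PART IV: CONCLUSIONS}

\section{Conclusions}\label{s9}

For $m=n$, $\xi=n^{-O(1)}$, and inputs with $O(\log n)$-bit significands, we have solved Problems 1--5 in $O(n\log n)$ floating-point operations at precision $O(\log n)$. The knots may lie anywhere in the complex plane. Polynomial and rational interpolation are componentwise backward stable, however ill-conditioned the matrices are.

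Three questions remain open.
\begin{itemize}
\item For systems with the matrix $V^T$ we have proved only the forward bound of Theorem \ref{thint}(ii). Can they be solved with a small componentwise backward error at the same cost?
\item Our bit complexity is quadratic in $\lambda$, up to logarithmic factors. Can it be made quasi-linear in $\lambda$, as it is for evaluation in \cite{IM23}?
\item We have not optimized the constants or implemented the algorithms. How close to $\lambda$ can the working precision be brought?
\end{itemize}

\end{document}
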